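\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SPD}{SPD}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ax}{ax}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Rotation Field Determines a Generic\\ Incompressible Deformation in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
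In the registration of orientation images, a deformation is assumed to turn each image value by the rotation in the polar decomposition of its gradient.
Inside a grain, this rotation is all that the images reveal.
At small strain and in the plane, it does not determine a volume-preserving deformation locally.
We show that at finite strain in three dimensions this ambiguity is exceptional.
For an open and dense set of smooth volume-preserving maps on a bounded convex domain, the rotation field on any subdomain determines the map there up to a translation.
This holds among all locally Lipschitz volume-preserving maps and requires no boundary data.
For the same set of maps, we prove a converse of the geometric rigidity estimate: under a bound on the gradient of the competitor, the interior $L^2$ error of the gradient is bounded linearly by the $L^2$ errors of the rotation and the determinant.
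For every piecewise smooth reference image, a generic deformation is the only smooth volume-preserving exact match, up to rigid symmetries of the image.
For piecewise constant images, we obtain an error bound for variational registration under a priori bounds on the gradient and the rotation error.
\end{abstract}

\section{Introduction}

When an image carries directional information, a deformation changes its values as well as their positions.
A standard description of this effect is the finite strain reorientation of Alexander et al.~\cite{APBG01}.
It was introduced for diffusion tensor images, see \cite{Yeo09} for an algorithm and \cite{HZ16} for an existence result.
Gr\"af et al.~\cite{GNHSLB21} adopted it for electron backscatter diffraction (EBSD), where the image values are crystal orientations in $\SO(3)/\mathcal S$ for a finite group $\mathcal S$.
In their model, a deformation $\varphi$ matches two images $I_1$ and $I_2$ if
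\begin{equation}\label{eq:match}
 I_1=\varphi^*I_2\coloneqq \mathrm R(\nabla\varphi)^\tT\, (I_2\circ\varphi),
\end{equation}
where $F=\mathrm R(F)\mathrm V(F)$ is the polar decomposition into rotation and stretch.
For planar images, they prove that two regularized versions of this problem have minimizers, and they reconstruct deformations numerically.

The purpose of such a registration is to measure local strain, and existence of minimizers does not show that the images contain this information.
In a grain of constant orientation, \eqref{eq:match} prescribes $\mathrm R(\nabla\varphi)$ and nothing else.
This leads to a basic question of continuum kinematics.
\emph{Does the rotation field of a volume-preserving deformation determine its stretch?}

The familiar special cases suggest that it does not.
In the small strain theory, the data are the curl and the divergence of the displacement, and the gradient of any harmonic function can be added.
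The rotation field $R\equiv\mathbf I$ is shared by the gradients of all convex solutions of $\det\nabla^2h=1$.
In the plane, every analytic rotation field belongs locally to an infinite-dimensional family of area-preserving maps, see Remark~\ref{rem:limits}.

In this paper, we show that in three dimensions the answer is nevertheless positive for generic deformations.
Let $\Omega\subset\R^3$ be a bounded convex domain.
We find an open and dense set of smooth volume-preserving maps $\varphi$ on $\overline\Omega$, called nondegenerate, with the following properties.
\begin{itemize}
\item At almost every point, $\nabla\varphi$ is determined by the derivatives of $\mathrm R(\nabla\varphi)$ of order at most nine at that point (Theorem~\ref{thm:point}).
A locally Lipschitz volume-preserving map with the same rotation field on some subdomain is a translate of $\varphi$ there (Theorem~\ref{thm:unique}).
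\item The reconstruction is Lipschitz stable in the interior, with no loss of derivatives.
For $\Omega'\Subset\Omega$ and $L>0$, there is a constant $C$ such that
\begin{equation}\label{eq:intro}
 \|\nabla\psi-\nabla\varphi\|_{L^2(\Omega')}\le C\bigl(\|\mathrm R(\nabla\psi)-\mathrm R(\nabla\varphi)\|_{L^2(\Omega)}+\|\det\nabla\psi-1\|_{L^2(\Omega)}\bigr)
\end{equation}
for all Lipschitz maps $\psi$ with $|\nabla\psi|\le L$ and $\det\nabla\psi>0$ a.e.
No boundary values are prescribed, and $\psi$ need not be close to $\varphi$.
This is our main result, see Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.
\end{itemize}
We then return to \eqref{eq:match}.
For every piecewise smooth image $I_2$, a generic $\varphi$ is the only smooth volume-preserving match between $\varphi^*I_2$ and $I_2$, up to rigid symmetries of $I_2$ (Theorem~\ref{thm:images}).
For piecewise constant $I_2$, we bound the reconstruction error in the volumetric version of the model in \cite{GNHSLB21}, given a priori bounds on the gradient and the rotation error (Theorem~\ref{thm:rate}).

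The classical theory goes in the opposite direction.
The stretch determines the rotation up to a constant factor, see Shield \cite{Sh73} and Ciarlet et al.~\cite{CGIMV06}.
For the stretch $\mathbf I$, the quantitative form of this fact is the geometric rigidity estimate of Friesecke, James and M\"uller \cite{FJM02}.
In \eqref{eq:intro}, the two polar factors exchange their roles.
Integrability conditions that couple the stretch with the derivatives of the rotation are studied in \cite{LNO15}, and the realizability of arbitrary smooth planar rotation fields was announced in \cite{APS11}.
The closest uniqueness and stability results that we know are those of Zhao, Zhou and Liao \cite{ZZL26}.
They prescribe the determinant and the curl together with the boundary values.
We are not aware of an earlier result that recovers the stretch from the rotation without boundary information.

The following observation explains why three dimensions are special.
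Given a rotation field $R$, put $\omega=R^\tT\psi$.
Then $R^\tT\nabla\psi$ is symmetric if and only if $\curl\omega=B\omega$, where the matrix field $B$ is linear in $\nabla R$.
Taking the divergence yields the further equation $\Div(B\omega)=0$, which is void for constant $R$ and has no planar counterpart.
We do not compute the resulting compatibility conditions.
Instead, we regard two deformations with the same rotation as one solution of five equations in six unknowns.
Such pairs depend on one free function, whereas volume-preserving maps depend on two, so that most maps cannot belong to a pair.
We make this precise by counting Taylor coefficients, an idea that we take from Gromov's work on generic linear differential operators \cite[Sec.~2.3.8]{Gr86}.
The count produces an identity that loses nine derivatives and degenerates on an unknown set.
Ellipticity and null Lagrangians remove both defects.
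For other uses of overdetermined elliptic systems in imaging, we refer to \cite{Bal12,KS14}.

The outline is the following.
Section~\ref{sec:pre} collects facts on the polar decomposition and on jets.
The pointwise reconstruction and the genericity of nondegenerate maps are established in Section~\ref{sec:point}.
Section~\ref{sec:rigid} contains the proof of \eqref{eq:intro}, and Section~\ref{sec:reg} treats image registration.
We discuss what remains open in Section~\ref{sec:concl}.
A regularity lemma is proved in the appendix.

\section{Preliminaries}\label{sec:pre}

Throughout, $\Omega\subset\R^3$ is a bounded convex domain and smooth means $C^\infty$.
The set
\[
 \mathcal V\coloneqq\bigl\{\varphi\in C^\infty(\overline\Omega,\R^3):\det\nabla\varphi=1\bigr\}
\]
is a complete metric space in the $C^\infty$ topology.
Its elements need not be injective.
We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm, and $\SPD(3)$ for the symmetric positive definite matrices.
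The positive constants $c$ and $C$ may change from line to line.

A matrix $F$ with $\det F>0$ has the polar factors $\mathrm V(F)=(F^\tT F)^{1/2}\in\SPD(3)$ and $\mathrm R(F)=F\,\mathrm V(F)^{-1}\in\SO(3)$.
We abbreviate $R_\varphi=\mathrm R(\nabla\varphi)$ and $V_\varphi=\mathrm V(\nabla\varphi)$.
For $w\in\R^3$, let $[w]$ be the matrix of $v\mapsto w\times v$, and define $\ax X\in\R^3$ by $[\ax X]=X-X^\tT$.
For $a,\xi,w\in\R^3$ and symmetric $S$, we have
\begin{equation}\label{eq:ax}
 \ax(a\otimes\xi)=\xi\times a,\qquad \ax([w]S)=M_Sw,\qquad M_S\coloneqq(\tr S)\mathbf I-S,
\end{equation}
where the second identity is checked in an eigenbasis of $S$.
The linear map $S\mapsto M_S$ is injective, and $M_V\in\SPD(3)$ for $V\in\SPD(3)$.
If $F=RV$ is varied in the direction $Ra\otimes\xi$, the variations $R[w]$ and $\dot V$ of its polar factors satisfy $a\otimes\xi=[w]V+\dot V$.
Applying $\ax$, we find
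\begin{equation}\label{eq:dR}
 \frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\mathrm R(F+sRa\otimes\xi)=R[w],\qquad w=M_V^{-1}(\xi\times a).
\end{equation}

The map $\mathrm R$ is real-analytic and semialgebraic, and hence so are its derivatives.
We use the following facts from \cite[Ch.~2]{BCR98}.
The image of a semialgebraic set under a semialgebraic map is semialgebraic and has no larger dimension.
A semialgebraic set has the same dimension as its Zariski closure.
For a semialgebraic smooth manifold, this dimension is the usual one.

The \emph{$k$-jet} $j^kU(x)$ of a smooth map $U$ is the Taylor polynomial of degree $k$ of $U(x+\cdot)$ at the origin.
The scalar polynomials of degree at most $k$ on $\R^3$ form a space of dimension $N_k\coloneqq\binom{k+3}{3}$.
Consider a first order system $\mathcal E(U,\nabla U)=0$, where $\mathcal E$ is a smooth map from an open subset of $\R^n\times\R^{n\times3}$ to $\R^l$.
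Its \emph{symbol} at $(y,G)$ in the direction $\xi\in\R^3$ is the linear map
\[
 \R^n\to\R^l,\qquad w\mapsto \frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\mathcal E(y,G+s\,w\otimes\xi).
\]
A \emph{solution jet of order $k\ge1$} is a polynomial map $U$ of degree at most $k$ such that $(U(0),\nabla U(0))$ lies in the domain of $\mathcal E$ and $\mathcal E(U,\nabla U)=O(|x|^k)$ as $x\to0$.
The next lemma is the formal part of the Cauchy--Kovalevskaya theorem.

\begin{lemma}\label{lem:count}
Assume that at every zero of $\mathcal E$ the symbol is surjective in some direction.
Then the solution jets of order $k$ form a regular level set, and hence a manifold, of dimension $nN_k-lN_{k-1}$, unless there are none.
\end{lemma}

\begin{proof}
We show that $U\mapsto j^{k-1}\bigl(\mathcal E(U,\nabla U)\bigr)(0)$ is a submersion at every solution jet.
Its differential is $v\mapsto j^{k-1}(\mathcal Lv)(0)$, where $\mathcal L$ is the linearization of the system along $U$.
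Let $\sum_iA_i\partial_i$ be the principal part of $\mathcal L$ at the origin.
After a linear change of coordinates, $A_3$ is surjective.

Let $g=\sum_{j=0}^dx_3^jg_j(x_1,x_2)$ be an $\R^l$-valued homogeneous polynomial of degree $d\le k-1$.
Starting from $v_0=0$, choose homogeneous polynomials $v_{j+1}(x_1,x_2)$ of degree $d-j$ with
\[
 (j+1)A_3v_{j+1}=g_j-A_1\partial_1v_j-A_2\partial_2v_j,\qquad j=0,\dots,d.
\]
Then $v=\sum_jx_3^jv_j$ is homogeneous of degree $d+1$ and $\mathcal Lv=g+O(|x|^{d+1})$.
Surjectivity follows by downward induction on $d$.
\end{proof}

The equation $\det\nabla\varphi=1$ has the symbol $w\mapsto w\cdot(\cof\nabla\varphi)\xi$, which is surjective for $\xi\ne0$.
Thus its solution jets of order $k$ form a real-analytic manifold $\mathcal J^k$ with
\begin{equation}\label{eq:dimJ}
 \dim\mathcal J^k=3N_k-N_{k-1}.
\end{equation}
This manifold is connected.
Indeed, $p(0)+(p(s\,\cdot)-p(0))/s$ joins $p\in\mathcal J^k$ to an affine map as $s$ decreases from $1$ to $0$, and $\R^3\times\mathrm{SL}(3)$ is connected.

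\begin{lemma}\label{lem:open}
For $x_0\in\Omega$, the map $\mathcal V\to\mathcal J^k$, $\varphi\mapsto j^k\varphi(x_0)$, is continuous and open.
The same is true for its restriction to the maps that are real-analytic near $\overline\Omega$.
\end{lemma}

\begin{proof}
Continuity is clear.
The divergence-free polynomial vector fields $X$ of degree at most $k$ form a space of dimension $3N_k-N_{k-1}$.
For small $X$, the time-one flow $g_X$ is analytic and volume-preserving on a fixed ball containing $\varphi(\overline\Omega)$.
Moreover, $g_X\circ\varphi\to\varphi$ in $\mathcal V$ as $X\to0$.
The differential of $X\mapsto j^k(g_X\circ\varphi)(x_0)\in\mathcal J^k$ at zero is $X\mapsto j^k(X\circ\varphi)(x_0)$.
It is injective because $\varphi$ is a local diffeomorphism, and hence bijective by \eqref{eq:dimJ}.
The inverse function theorem gives both claims.
\end{proof}

\section{Pointwise Reconstruction}\label{sec:point}

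In this section, we count the jets of pairs of deformations with the same rotation.
The stability proof also requires the linearized version of this count, so we treat both at once.

\subsection{Pairs with the Same Rotation}

For $t\in\{0,1\}$, let $\mathcal O_t$ be the open set of matrix pairs $(F,H)$ such that $\det F>0$, $H\ne0$, and the symmetric part of $\mathrm R(F)^\tT(F+tH)$ is positive definite.
Define $\mathcal E_t\colon\mathcal O_t\to\R\times\R^3\times\R$ by
\begin{align*}
 \mathcal E_1(F,H)&\coloneqq\bigl(\det F-1,\ \ax(\mathrm R(F)^\tT H),\ \det(F+H)-\det F\bigr),\\
 \mathcal E_0(F,H)&\coloneqq\bigl(\det F-1,\ \ax(\mathrm R(F)^\tT H),\ \langle\cof F,H\rangle\bigr).
\end{align*}
The system $\mathcal E_1(\nabla\varphi,\nabla u)=0$ says that $\varphi$ and $\varphi+u$ preserve volume and have the same rotation.
The system $\mathcal E_0(\nabla\varphi,\nabla u)=0$ says that $\varphi$ preserves volume and that $u$ lies in the kernel of the linear operator
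\begin{equation}\label{eq:P}
 P_\varphi u\coloneqq\bigl(\ax(R_\varphi^\tT\nabla u),\ \langle\cof\nabla\varphi,\nabla u\rangle\bigr).
\end{equation}
In both systems, the unknown is the pair $(\varphi,u)$.
The key fact is that, once $H=0$ is excluded, they have no degenerate points.

\begin{lemma}\label{lem:symbol}
Let $t\in\{0,1\}$.
At every zero of $\mathcal E_t$ in $\mathcal O_t$, the symbol is surjective in some direction.
\end{lemma}

\begin{proof}
At a zero, we have $F=RV$ with $\det V=1$ and $H=RS$ with a symmetric matrix $S\ne0$.
Further, $W\coloneqq V+tS\in\SPD(3)$.
If $S=\lambda V$, the last equation gives $(1+\lambda)^3=1$ for $t=1$ and $3\lambda=0$ for $t=0$.
Hence $S$ is not a multiple of $V$, and $M_V^{-1}M_S$ is not a multiple of $\mathbf I$.
Choose $\xi\ne0$ that is not an eigenvector of $M_V^{-1}M_S$.

We vary $(F,H)$ in the direction $(Ra\otimes\xi,Rb\otimes\xi)$.
By \eqref{eq:ax} and \eqref{eq:dR}, the symbol takes the form
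\[
 (a,b)\mapsto\bigl(a\cdot V^{-1}\xi,\ \ \xi\times b-M_SM_V^{-1}(\xi\times a),\ \ b\cdot(\cof W)\xi+\ell(a)\bigr)
\]
with a linear form $\ell$.
The choice $(a,b)=(0,\xi)$ shows that its range contains $(0,0,1)$.
With $a=0$ and arbitrary $b$, we then obtain $\{0\}\times\xi^\perp\times\R$.

Next, let $a$ run through the plane $(V^{-1}\xi)^\perp$, so that the first component vanishes.
This plane does not contain $\xi$, and therefore $\xi\times a$ runs through all of $\xi^\perp$.
The inner product of the second component with $\xi$ equals $-(M_V^{-1}M_S\xi)\cdot(\xi\times a)$.
By the choice of $\xi$, it is nonzero for some such $a$.
Thus the range contains $\{0\}\times\R^3\times\R$.
Finally, the first component is nonzero for $a=\xi$.
\end{proof}

Let $Z_t^k\subset\mathcal J^k$ be the set of all $p$ for which $\mathcal E_t=0$ has a solution jet $(p,v)$ of order $k$.

\begin{lemma}\label{lem:codim}
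For $k\ge10$ and $t\in\{0,1\}$, the set $Z_t^k$ is semialgebraic and has codimension at least $(k-9)(k+1)(k+2)/6$ in $\mathcal J^k$.
\end{lemma}

\begin{proof}
The solution jets form a semialgebraic set.
By Lemmas~\ref{lem:count} and \ref{lem:symbol}, its dimension is at most $6N_k-5N_{k-1}$.
The same bound holds for its projection $Z_t^k$.
By \eqref{eq:dimJ}, the codimension is at least $4N_{k-1}-3N_k$, which is the stated number.
\end{proof}

Since this bound tends to infinity with $k$, non-uniqueness has infinite codimension.
From now on, we only need $k=10$, where $\dim\mathcal J^{10}=638$ and $\dim Z_t^{10}\le616$.

\subsection{Reconstruction from Nine Derivatives}

\begin{theorem}\label{thm:point}
There is a real-analytic function $q\not\equiv0$ on $\mathcal J^{10}$ such that the following holds for every $\varphi\in\mathcal V$, where $q_\varphi(x)\coloneqq q(j^{10}\varphi(x))$.
\begin{enumerate}[label=\textup{\roman*)}]
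\item Let $x\in\Omega$ with $q_\varphi(x)\ne0$, and let $\psi$ be smooth near $x$ with $\det\nabla\psi=1$.
If $j^9R_\psi(x)=j^9R_\varphi(x)$, then $\nabla\psi(x)=\nabla\varphi(x)$.
\item There are smooth fields $A_\nu$ on $\overline\Omega$ of linear maps $\R^4\to\R^{3\times3}$ such that
\begin{equation}\label{eq:left}
 q_\varphi\nabla u=\sum_{|\nu|\le9}A_\nu\,\partial^\nu(P_\varphi u)
\end{equation}
in the sense of distributions, for every $u$ of class $W^{1,2}$ on an open subset of $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:codim}, the Zariski closure of $Z_0^{10}\cup Z_1^{10}$ does not contain $\mathcal J^{10}$.
Hence some polynomial $q_0$ vanishes on $Z_0^{10}\cup Z_1^{10}$ but not identically on $\mathcal J^{10}$.

For $p\in\mathcal J^{10}$, let $\mathsf P(p)$ be the matrix of the linear map $v\mapsto j^9(P_pv)(0)$ on the polynomial maps of degree at most ten.
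Its entries are analytic in $p$.
Let $\Pi$ be the matrix of $v\mapsto\nabla v(0)$.
If $q_0(p)\ne0$, then $p\notin Z_0^{10}$, which means that $\ker\mathsf P(p)\subset\ker\Pi$.
Thus the rows of $\Pi$ lie in the row space of $\mathsf P(p)$.

Among the minors of $\mathsf P$ that do not vanish identically on $\mathcal J^{10}$, choose one of maximal size, say $q_1=\det\mathsf P_{IJ}$ with row set $I$ and column set $J$.
Put $q\coloneqq q_0q_1$.
Since $\mathcal J^{10}$ is a connected analytic manifold, $\{q\neq0\}$ is dense in it.
On this set, the rows $\mathsf P_{I\bullet}$ form a basis of the row space, so that $\Pi=X\mathsf P_{I\bullet}$ for some matrix $X$.
Restricting to the columns in $J$, we get $q_1X=\Pi_{\bullet J}\adj\mathsf P_{IJ}$.
Consequently,
\[
 q\,\Pi=q_0\,\Pi_{\bullet J}\,(\adj\mathsf P_{IJ})\,\mathsf P_{I\bullet}
\]
holds on $\{q\ne0\}$, and by continuity on all of $\mathcal J^{10}$.
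We evaluate this at $p=j^{10}\varphi(x)$ and apply it to $j^{10}u(x)$.
This gives \eqref{eq:left} for smooth $u$, and ii) follows by approximation.

For i), put $u=\psi-\varphi$ and assume that $\nabla u(x)\ne0$.
Then $(\nabla\varphi(x),\nabla u(x))\in\mathcal O_1$.
The first and last components of $\mathcal E_1(\nabla\varphi,\nabla u)$ vanish identically.
The second one equals $\ax((R_\varphi-R_\psi)^\tT\nabla\psi)$, whose $9$-jet at $x$ is zero.
Hence $j^{10}\varphi(x)\in Z_1^{10}$, which contradicts $q_\varphi(x)\ne0$.
\end{proof}

\subsection{Nondegenerate Deformations}

We fix the function $q$ from Theorem~\ref{thm:point}.
A map $\varphi\in\mathcal V$ is called \emph{nondegenerate} if $q_\varphi$ has no zero of infinite order in $\overline\Omega$.
By compactness, this means that
\begin{equation}\label{eq:order}
 \min_{x\in\overline\Omega}\ \max_{|\nu|\le n_0}|\partial^\nu q_\varphi(x)|>0\qquad\text{for some }n_0\in\mathbb N.
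\end{equation}
Every zero of finite order of a smooth function is a regular zero of the function itself or of one of its derivatives.
Thus the zero set of $q_\varphi$ is then a Lebesgue null set.

\begin{theorem}\label{thm:generic}
The nondegenerate maps form an open and dense subset of $\mathcal V$.
\end{theorem}

\begin{proof}
Openness follows from \eqref{eq:order}.
For the density, we first approximate $\varphi\in\mathcal V$ by analytic elements of $\mathcal V$.
We may assume that $0\in\Omega$.
Replacing $\varphi$ by $\varphi(\lambda\,\cdot)/\lambda$ with $\lambda<1$ close to $1$, we may also assume that $\varphi$ is smooth and volume-preserving on the closure of a bounded convex domain $\Omega_2\Supset\Omega$.
Choose polynomial maps $p_n\to\varphi$ in $C^\infty(\overline\Omega_2)$, and put $J_n=\det\nabla p_n$.
For large $n$, define
\[
 h_n(x)\coloneqq\mu_n(x)^{1/3}x,\qquad \mu_n(x)\coloneqq3\int_0^1s^2J_n(sx)\dx s.
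\]
Then $\det\nabla h_n=\mu_n+\frac13x\cdot\nabla\mu_n=J_n$.
The maps $h_n$ are analytic and converge to the identity in $C^\infty(\overline\Omega_2)$.
For large $n$, they are injective and their images contain a fixed neighborhood of $\overline\Omega$.
The maps $p_n\circ h_n^{-1}$ are analytic and volume-preserving there, and they converge to $\varphi$ in $\mathcal V$.

Since $\{q\ne0\}$ is dense in $\mathcal J^{10}$, Lemma~\ref{lem:open} provides arbitrarily small analytic perturbations of these maps for which $q_\varphi(0)\ne0$.
Then $q_\varphi$ is a nonzero analytic function on a connected neighborhood of $\overline\Omega$, and it has no zero of infinite order.
\end{proof}

\section{Reverse Rigidity Estimate}\label{sec:rigid}

Throughout this section, $\varphi\in\mathcal V$ is nondegenerate and $P=P_\varphi$.
For $\Lambda\ge2$, we consider the compact set of stretches
\[
 K_\Lambda\coloneqq\{W\in\SPD(3):\det W=1,\ |W|\le\Lambda\}.
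\]

\subsection{Uniqueness Among Lipschitz Maps}

Theorem~\ref{thm:point} concerns smooth competitors.
The following lemma, whose proof is given in Appendix~\ref{app:reg}, shows that this covers the Lipschitz ones.

\begin{lemma}\label{lem:reg}
Let $R$ be a smooth $\SO(3)$-valued map on a ball.
If $\psi$ is Lipschitz and $R^\tT\nabla\psi\in K_\Lambda$ a.e., then $\psi$ is smooth in the open ball.
\end{lemma}

\begin{theorem}\label{thm:unique}
Let $\varphi\in\mathcal V$ be nondegenerate and let $U\subset\Omega$ be open and connected.
If $\psi\colon U\to\R^3$ is locally Lipschitz with $\det\nabla\psi=1$ and $R_\psi=R_\varphi$ a.e.\ in $U$, then $\psi-\varphi$ is constant.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reg}, the map $\psi$ is smooth.
By Theorem~\ref{thm:point}~i), its gradient agrees with $\nabla\varphi$ on the dense subset $\{q_\varphi\ne0\}$ of $U$.
\end{proof}

\subsection{Local Estimates}

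Our first estimate is an improved Poincar\'e inequality.
Its constant depends polynomially on the radius, even for balls that meet the zero set of $q_\varphi$.

\begin{lemma}\label{lem:poincare}
Let $m\coloneqq n_0+11$ with $n_0$ from \eqref{eq:order}.
For every $\eps>0$, there is $C_\eps>0$ such that for all balls $B=B_r(x)\subset\Omega$ and all $u\in W^{1,2}(B,\R^3)$ with mean value $\bar u$,
\[
 r^{-1}\|u-\bar u\|_{L^2(B)}\le\eps\|\nabla u\|_{L^2(B)}+C_\eps r^{-m}\|Pu\|_{L^1(B)}.
\]
\end{lemma}

\begin{proof}
Suppose that for some $\eps$ the inequality with $C_\eps=n$ fails for a function $u_n$ on $B_{r_n}(x_n)$.
On the unit ball $B_1$, we set
\[
 v_n(y)=\frac{u_n(x_n+r_ny)-\bar u_n}{r_n},\qquad g_n(y)=(Pu_n)(x_n+r_ny),\qquad Q_n(y)=q_\varphi(x_n+r_ny).
\]
We normalize $u_n$ so that $\|v_n\|_{L^2}=1$.
Then
\[
 \|\nabla v_n\|_{L^2}\le1/\eps,\qquad \|g_n\|_{L^1}\le r_n^{m-3/2}/n.
\]
Along a subsequence, $x_n\to x_\infty$, $r_n\to r_\infty\ge0$, and $v_n\to v$ weakly in $W^{1,2}$ and strongly in $L^2$.
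The limit has mean zero and $\|v\|_{L^2}=1$.

By \eqref{eq:order}, we have $\kappa_n\coloneqq\max_{|\nu|\le n_0}|\partial^\nu Q_n(0)|\ge cr_n^{n_0}$.
The derivatives of $Q_n/\kappa_n$ of order $n_0+1$ are therefore bounded by $Cr_n$.
By Taylor's formula, a subsequence of $Q_n/\kappa_n$ converges uniformly to a function $Q$.
If $r_\infty=0$, then $Q$ is a nonzero polynomial.
Otherwise, it is a positive multiple of $q_\varphi(x_\infty+r_\infty\,\cdot)$.
In both cases, $Q\ne0$ a.e.

Now we rescale \eqref{eq:left}, test it with $\zeta\in C_c^\infty(B_1)$, and move all derivatives off $g_n$.
Since the radii are bounded, this gives
\[
 \Bigl|\int_{B_1}\zeta\,\frac{Q_n}{\kappa_n}\nabla v_n\dx y\Bigr|\le C_\zeta\,r_n^{-n_0-9}\|g_n\|_{L^1}\le C_\zeta\,\frac{r_n^{1/2}}{n}\to0.
\]
Hence $Q\nabla v=0$, and so $\nabla v=0$ a.e.
This forces $v=0$, a contradiction.
\end{proof}

The second estimate is a Caccioppoli inequality for the nonlinear problem.
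It does not require $\nabla\psi$ to be close to $\nabla\varphi$.

\begin{lemma}\label{lem:cacc}
Let $L>0$ and $\Lambda\ge\max_{\overline\Omega}|V_\varphi|$.
Let $\psi$ be Lipschitz on $B_r=B_r(x)\subset\Omega$ with $|\nabla\psi|\le L$, and put $u=\psi-\varphi$ and $e=\dist(\nabla\psi,R_\varphi K_\Lambda)$.
Then
\begin{equation}\label{eq:Pu}
 |Pu|\le C(e+|\nabla u|^2)\quad\text{a.e.},
\end{equation}
and for $0<s<r$ and $z\in\R^3$ we have
\begin{equation}\label{eq:cacc}
 \|\nabla u\|_{L^2(B_s)}\le\frac{C}{r-s}\|u-z\|_{L^2(B_r)}+C\|e\|_{L^2(B_r)}.
\end{equation}
The constant depends only on $L$ and $\Lambda$.
\end{lemma}

\begin{proof}
With $\Theta(H)\coloneqq-\langle\nabla\varphi,\cof H\rangle-\det H$, the expansion of the determinant reads
\begin{equation}\label{eq:det}
 \det(\nabla\varphi+H)=1+\langle\cof\nabla\varphi,H\rangle-\Theta(H).
\end{equation}
We have $|\ax(R_\varphi^\tT\nabla u)|=|\ax(R_\varphi^\tT\nabla\psi)|\le Ce$ and $|\det\nabla\psi-1|\le Ce$.
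Together with $|\Theta(\nabla u)|\le C|\nabla u|^2$, this proves \eqref{eq:Pu}.

At a given point, choose $W\in K_\Lambda$ with $|\nabla\psi-R_\varphi W|=e$, and put $H=R_\varphi(W-V_\varphi)$.
Then $|\nabla u-H|=e$.
The function $\log\det$ is uniformly concave on the convex hull of $K_\Lambda$, and it vanishes at $W$ and at $V_\varphi$.
Using \eqref{eq:det}, we obtain
\[
 \Theta(H)=\langle\cof\nabla\varphi,H\rangle=\langle V_\varphi^{-1},W-V_\varphi\rangle\ge c|H|^2.
\]
Since $\Theta$ has only quadratic and cubic terms, $|\Theta(\nabla u)-\Theta(H)|\le C(|\nabla u|+|H|)e$.
Young's inequality now gives
\begin{equation}\label{eq:coerc}
 |\nabla u|^2\le C\,\Theta(\nabla u)+C'e^2\quad\text{a.e.}
\end{equation}

Up to signs, $\Theta(\nabla u)$ is a sum of four Jacobians $\det(\nabla u_i,\nabla u_j,\nabla g)$, where $g$ is a component of $\varphi$ or of $u$.
For $\chi\in C_c^\infty(B_r)$, the Piola identity for Lipschitz functions yields
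\[
 \int\chi^2\det(\nabla u_i,\nabla u_j,\nabla g)\dx x=-\int(u_i-z_i)\det\bigl(\nabla(\chi^2),\nabla u_j,\nabla g\bigr)\dx x.
\]
As $\nabla g$ is bounded, \eqref{eq:coerc} implies
\[
 \int\chi^2|\nabla u|^2\dx x\le C\int|\chi|\,|\nabla u|\,|\nabla\chi|\,|u-z|\dx x+C\int\chi^2e^2\dx x.
\]
We choose $0\le\chi\le1$ with $\chi=1$ on $B_s$ and $|\nabla\chi|\le2/(r-s)$, and apply Young's inequality once more.
\end{proof}

\subsection{The Main Estimate}

We can now prove our main result.
As in \cite{FJM02}, it is stated in terms of the distance of the gradient from a compact set, and in this form it holds for all maps in $W^{1,2}$.

\begin{theorem}\label{thm:main}
Let $\varphi\in\mathcal V$ be nondegenerate, $\Lambda\ge2$ and $\Omega'\Subset\Omega$.
Then there is $C>0$ such that
\begin{equation}\label{eq:main}
 \|\nabla\psi-\nabla\varphi\|_{L^2(\Omega')}\le C\,\|\dist(\nabla\psi,R_\varphi K_\Lambda)\|_{L^2(\Omega)}\qquad\text{for all }\psi\in W^{1,2}(\Omega,\R^3).
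\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: Reductions.}
Increasing $\Lambda$ decreases the right-hand side, so we may assume that $\Lambda\ge\max|V_\varphi|$.
By a finite covering, it suffices to prove \eqref{eq:main} with $\Omega'$ and $\Omega$ replaced by concentric balls $B_\rho$ and $B_{4\rho}\subset\Omega$.

By the truncation lemma \cite[Prop.~A.1]{FJM02}, there is a Lipschitz map $\tilde\psi$ on $B_{4\rho}$ with $|\nabla\tilde\psi|\le C\Lambda\eqqcolon L$ and
\[
 \int_{B_{4\rho}}|\nabla\psi-\nabla\tilde\psi|^2\dx x\le C\int_{B_{4\rho}\cap\{|\nabla\psi|>2\Lambda\}}|\nabla\psi|^2\dx x,
\]
where $C$ does not depend on $\psi$.
On the last set, $|\nabla\psi|\le2\dist(\nabla\psi,R_\varphi K_\Lambda)$.
Hence the estimate for $\tilde\psi$ implies the one for $\psi$, and we may assume that $|\nabla\psi|\le L$.
With $u$ and $e$ as in Lemma~\ref{lem:cacc}, we put
\[
 E(t)\coloneqq\|\nabla u\|_{L^2(B_t)},\qquad \delta\coloneqq\|e\|_{L^2(B_{4\rho})}.
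\]
We have to show that $E(\rho)\le C\delta$.
The next two steps use standard iteration schemes, cf.\ \cite[Lem.~6.1, Lem.~7.1]{Gi03}.

\emph{Step 2: An estimate with a quadratic error.}
Let $\rho\le s<t\le3\rho$ and $r=t-s$.
Cover $B_s$ by balls $B_{r/2}(x_i)$ with $x_i\in B_s$ such that the overlap of the balls $B_r(x_i)\subset B_t$ is bounded by an absolute constant.
By \eqref{eq:cacc} and Lemma~\ref{lem:poincare},
\[
 \|\nabla u\|_{L^2(B_{r/2}(x_i))}\le C\eps\|\nabla u\|_{L^2(B_r(x_i))}+C_\eps r^{-m}\|Pu\|_{L^1(B_r(x_i))}+C\|e\|_{L^2(B_r(x_i))}.
\]
We take the $\ell^2$ norm with respect to $i$, and bound it by the $\ell^1$ norm in the middle term.
By \eqref{eq:Pu}, we have $\|Pu\|_{L^1(B_t)}\le C(\delta+E(t)^2)$.
After renaming $\eps$, we arrive at
\[
 E(s)\le\eps E(t)+C_\eps(t-s)^{-m}\bigl(\delta+E(t)^2\bigr).
\]
Fix $\eps=2^{-m-1}$ and apply this to consecutive radii $s_j=t-2^{-j}(t-s)$, $j\ge0$.
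In the quadratic term, we use $E(s_{j+1})\le E(t)$.
Since $\sum_j\eps^j2^{(j+1)m}<\infty$ and $\eps^jE(s_j)\to0$, iteration gives
\begin{equation}\label{eq:quad}
 E(s)\le C_1(t-s)^{-m}\bigl(\delta+E(t)^2\bigr),\qquad\rho\le s<t\le3\rho.
\end{equation}

\emph{Step 3: The case of small $E(3\rho)$.}
Put $E_j=E((2+2^{-j})\rho)$ and $b=2^m$.
By \eqref{eq:quad}, we have $E_{j+1}\le C_2b^j(\delta+E_j^2)$.
Assume that $E_0=E(3\rho)\le\sigma\coloneqq1/(2C_2b)$.

If $E_j^2\le\delta$ for some $j$, then $E(2\rho)^2\le\delta$, and \eqref{eq:quad} gives $E(\rho)\le2C_1\rho^{-m}\delta$.
Otherwise, $E_{j+1}\le2C_2b^jE_j^2$ for all $j$.
By induction, $E_j\le\sigma b^{-j}$, and thus $E(\rho)=0$.
The claim holds in both cases.

\emph{Step 4: The case $E(3\rho)>\sigma$.}
Since $E(\rho)$ is bounded independently of $\psi$, it suffices to show that $\delta$ has a positive lower bound in this case.
Suppose that there are maps $\psi_n$ with $|\nabla\psi_n|\le L$, $\|\nabla\psi_n-\nabla\varphi\|_{L^2(B_{3\rho})}>\sigma$ and $\delta_n\to0$.
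We may assume that $\psi_n$ and $\varphi$ agree at the center of the balls.
A subsequence converges uniformly on $B_{4\rho}$ to a map $\psi$, and the gradients converge weakly* in $L^\infty$.

The function $R_\varphi^\tT\nabla\psi$ takes its values a.e.\ in the convex hull of $K_\Lambda$.
Moreover, $\det\nabla\psi=1$ by the weak continuity of the determinant.
Hence $R_\varphi^\tT\nabla\psi\in K_\Lambda$ a.e., and Theorem~\ref{thm:unique} gives $\psi=\varphi$.
Now \eqref{eq:cacc} with $z=0$ shows that $\nabla\psi_n\to\nabla\varphi$ in $L^2(B_{3\rho})$, which is a contradiction.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\varphi\in\mathcal V$ be nondegenerate, $L>0$ and $\Omega'\Subset\Omega$.
Then there is $C>0$ such that \eqref{eq:intro} holds for all Lipschitz maps $\psi$ with $|\nabla\psi|\le L$ and $\det\nabla\psi>0$ a.e.
\end{corollary}

\begin{proof}
Let $\Lambda=2\max\{L,1\}$.
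By Theorem~\ref{thm:main}, it suffices to verify that
\[
 \dist(G,RK_\Lambda)\le C\bigl(|\mathrm R(G)-R|+|\det G-1|\bigr)
\]
for $R\in\SO(3)$, $|G|\le L$ and $\det G>0$.
If $\det G\ge\frac12$, compare $G$ with the matrix $(\det G)^{-1/3}R\,\mathrm V(G)\in RK_\Lambda$.
Otherwise, $|\det G-1|\ge\frac12$, while the left-hand side is bounded.
\end{proof}

\begin{remark}\label{rem:limits}
The following examples show the role of the assumptions.
\begin{enumerate}[label=\roman*)]
\item Some maps have to be excluded, since all linear maps with matrix in $K_\Lambda$ have the rotation $\mathbf I$.
Information on the volume is needed because $\varphi$ and $\lambda\varphi$ have the same rotation for $\lambda>0$.
\item Local uniqueness fails in the plane for every analytic rotation field $R$.
Indeed, $\psi$ preserves area and has the rotation $R$ if and only if
\[
 R^\tT\partial_1\psi=(a,b)^\tT\ \text{ with }a>0,\qquad R^\tT\partial_2\psi=\bigl(b,(1+b^2)/a\bigr)^\tT.
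\]
This expresses $\partial_2\psi$ analytically in terms of $x$ and $\partial_1\psi$.
The Cauchy--Kovalevskaya theorem gives a local solution for all analytic data on a line $x_2=\mathrm{const}$ that satisfy $a>0$.
\item If $\Lambda>\max|V_\varphi|$, we cannot take $\Omega'=\Omega$ in \eqref{eq:main}.
Otherwise, inserting $\psi=\varphi+su$ and letting $s\to0$ would give $\|\nabla u\|_{L^2(\Omega)}\le C\|Pu\|_{L^2(\Omega)}$ for $u\in C^\infty(\overline\Omega,\R^3)$.
Let $x_0\in\partial\Omega$, and let $\Gamma$ be the fundamental solution of $\langle V_\varphi(x_0)^{-1},\nabla^2\rangle$.
For $z\notin\overline\Omega$, the field $u=R_\varphi(x_0)\nabla\Gamma(\cdot-z)$ satisfies $|Pu|\le C|x-x_0||\nabla u|$.
As $z\to x_0$, the normalized density $|\nabla u|^2/\|\nabla u\|_{L^2(\Omega)}^2$ concentrates at $x_0$.
Hence $\|Pu\|_{L^2(\Omega)}/\|\nabla u\|_{L^2(\Omega)}\to0$.
\end{enumerate}
\end{remark}

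\section{Registration of Orientation Images}\label{sec:reg}

Let $\mathcal S\subset\SO(3)$ be a finite group.
We denote by $d$ both the bi-invariant geodesic distance on $\SO(3)$ and the induced distance on the space $\SO(3)/\mathcal S$ of cosets $G\mathcal S$.
The reference image $I_2$ is a Borel map from $\R^3$ to $\SO(3)/\mathcal S$.
An image given on a bounded domain is extended by a constant.

\subsection{Exact Matches}

We call $I_2$ \emph{piecewise smooth} if it is smooth on an open and dense set.
This allows for grain boundaries and for arbitrary smooth variations of the orientation within the grains.
A rigid motion $T(y)=Qy+z$ is a \emph{symmetry} of $I_2$ on a set if $I_2\circ T=QI_2$ a.e.\ on this set.
If $T$ is a symmetry on $\varphi(\Omega)$, then $T\circ\varphi$ and $\varphi$ produce the same image in \eqref{eq:match}.
Generically, this is the only ambiguity.

\begin{theorem}\label{thm:images}
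Let $I_2$ be piecewise smooth.
Then there is a residual, and in particular dense, set of maps $\varphi\in\mathcal V$ with the following property.
If $\psi\colon\Omega\to\R^3$ is smooth with $\det\nabla\psi=1$ and $\psi^*I_2=\varphi^*I_2$ a.e., then $\psi=T\circ\varphi$ for a symmetry $T$ of $I_2$ on $\varphi(\Omega)$.
\end{theorem}

\begin{proof}
Let $O$ be an open and dense set on which $I_2$ is smooth.
Write $O$ as a countable union of open balls, and let $G_i\colon O_i\to\SO(3)$, $i\in\mathbb N$, list all smooth lifts of $I_2$ on these balls.
Put $Q_{ij}(y,y')=G_j(y')G_i(y)^\tT$, and consider the system
\begin{equation}\label{eq:pair}
 \mathcal E_1\bigl(\nabla\varphi,\ Q_{ij}(\varphi,\psi)^\tT\nabla\psi-\nabla\varphi\bigr)=0
\end{equation}
for the pair $(\varphi,\psi)$, on the open set where the left-hand side is defined.
Its symbol is that of $\mathcal E_1$ composed with the invertible map $(a,b)\mapsto(a,Q_{ij}^\tT b-a)$.
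By Lemmas~\ref{lem:count} and \ref{lem:symbol}, its solution jets of order ten form a manifold of dimension $616$, if there are any.
Since $\dim\mathcal J^{10}=638$, their first components form a countable union of compact null sets in $\mathcal J^{10}$.

Let $Z$ be the union of these sets over all $i$ and $j$.
By Lemma~\ref{lem:open}, the maps $\varphi$ with $j^{10}\varphi(x)\notin Z$ for all $x\in\Omega\cap\mathbb Q^3$ form a residual subset of $\mathcal V$.
Let $\varphi$ be such a map, and let $\psi$ be as in the statement.
Both are local diffeomorphisms, so that $\varphi^{-1}(O)\cap\psi^{-1}(O)$ is open and dense in $\Omega$.

Near a rational point $x$ of this set, $\varphi^*I_2$ and $\psi^*I_2$ are continuous and therefore equal.
For suitable $i$ and $j$, their lifts $R_\varphi^\tT G_i(\varphi)$ and $R_\psi^\tT G_j(\psi)$ agree near $x$.
This means that $R_\psi=Q_{ij}(\varphi,\psi)R_\varphi$, and the second argument in \eqref{eq:pair} equals $R_\varphi(V_\psi-V_\varphi)$.
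If $V_\psi(x)\ne V_\varphi(x)$, then $(\varphi,\psi)$ solves \eqref{eq:pair} near $x$, which contradicts $j^{10}\varphi(x)\notin Z$.

By continuity, $V_\psi=V_\varphi$ on $\Omega$.
Hence $\psi\circ\varphi^{-1}$ is locally a rigid motion.
As $\Omega$ is connected, $\psi=T\circ\varphi$ for a single rigid motion $T(y)=Qy+z$.
Then $R_\psi=QR_\varphi$, and $\psi^*I_2=\varphi^*I_2$ becomes $I_2\circ T=QI_2$ a.e.\ on $\varphi(\Omega)$.
\end{proof}

\subsection{Error Bound for Polycrystals}

Now let $I_2$ take finitely many values.
No regularity of the grain boundaries is assumed.
Let $\mathcal G\subset\SO(3)$ be the finite set of all representatives of these values.
We denote by $\theta$ the least distance between two distinct elements of $\mathcal G$, with $\theta=\infty$ if there is only one element.
The volumetric version of the functional in \cite{GNHSLB21} reads
\[
 \mathcal F(\psi)\coloneqq\int_\Omega d(I_1,\psi^*I_2)\dx x+\beta\int_\Omega f(\det\nabla\psi)\dx x+\alpha\mathcal R(\psi),\qquad f(s)\coloneqq s+s^{-1},
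\]
where $\beta>0$ and $\alpha\ge0$.
Here $\mathcal R$ may be any nonnegative functional with $\mathcal R(\varphi)<\infty$, for instance the total generalized variation of the displacement.
The next result applies to approximate minimizers, so it does not depend on lower semi-continuity of $\mathcal F$.

\begin{theorem}\label{thm:rate}
Let $\varphi\in\mathcal V$ be nondegenerate, let $I_2$ take finitely many values, and let $I_1$ be measurable with $\int_\Omega d(I_1,\varphi^*I_2)\dx x\le\delta$.
Let $\psi$ be Lipschitz with
\begin{equation}\label{eq:apriori}
 |\nabla\psi|\le L,\qquad\det\nabla\psi>0,\qquad d(R_\psi,R_\varphi)\le\theta/2\qquad\text{a.e.}
\end{equation}
If $\mathcal F(\psi)\le\mathcal F(\varphi)+\eta$ for some $\eta\ge0$, then for every $\Omega'\Subset\Omega$ we have
\[
 \int_{\Omega'}|\nabla\psi-\nabla\varphi|^2\dx x\le C\bigl(\delta+\eta+\alpha\mathcal R(\varphi)\bigr).
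\]
The constant depends only on $\varphi$, $L$, $\beta$, $\Omega$ and $\Omega'$.
\end{theorem}

\begin{proof}
At almost every point, $d(\varphi^*I_2,\psi^*I_2)=d(R_\varphi^\tT G,R_\psi^\tT G')$ for some $G,G'\in\mathcal G$.
This equals $d(R_\psi,R_\varphi)$ if $G=G'$, and it is at least $\theta-d(R_\psi,R_\varphi)$ otherwise.
By \eqref{eq:apriori}, we get $d(R_\psi,R_\varphi)\le d(\varphi^*I_2,\psi^*I_2)$ in both cases.
Since $f(1)=2$, the triangle inequality and the assumption on $\mathcal F(\psi)$ yield
\[
 \int_\Omega d(R_\psi,R_\varphi)\dx x+\beta\int_\Omega\bigl(f(\det\nabla\psi)-2\bigr)\dx x\le2\delta+\eta+\alpha\mathcal R(\varphi).
\]
We have $|R_\psi-R_\varphi|^2\le Cd(R_\psi,R_\varphi)$ and $f(s)-2=(s-1)^2/s$.
As $\det\nabla\psi$ is bounded from above, the claim follows from Corollary~\ref{cor:main}.
\end{proof}

The last condition in \eqref{eq:apriori} holds, for example, if both rotation fields stay within distance $\theta/4$ of the identity.
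Note that $\alpha=0$ is allowed and that the constant does not depend on the grain structure.
Under the assumptions of the theorem, the strain inside the grains is thus fixed by the data and the volume term, and no regularizer is needed to select it.

\section{Conclusions}\label{sec:concl}

We showed that the rotation field of a generic smooth incompressible deformation in three dimensions determines its strain.
The determination is local, and it is Lipschitz stable in the interior.
Under the finite strain reorientation law, volumetric orientation images therefore contain information on the interior of the grains that is lost in the planar model and in the small strain approximation.

Several questions remain open.
Neither the function $q$ nor the constant in \eqref{eq:main} is explicit, and a practical test for nondegeneracy would be useful.
By Remark~\ref{rem:limits}~i), the constant must blow up as $\varphi$ approaches the identity, and its growth rate decides which noise levels can be tolerated in experiments.
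We also do not know whether Theorem~\ref{thm:rate} extends, modulo symmetries, to all piecewise smooth images.
Finally, \eqref{eq:match} is a modeling assumption, since the lattice rotation in a plastically deformed crystal can differ from the polar rotation.
For other reorientation laws, the first step would be to check the analogue of Lemma~\ref{lem:symbol}.

\appendix
\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}

We use the Evans--Krylov theorem in Caffarelli's version for H\"older continuous data \cite[Thms.~6.6 and 8.1]{CC95}.
It applies to a.e.\ solutions in $W^{2,\infty}$, since these are viscosity solutions \cite{Li83}.

\begin{theorem}\label{thm:EK}
Let $\mathcal K\subset\SPD(3)$ be compact, and let $S$ be a locally H\"older continuous field of symmetric matrices on a ball.
If $h\in W^{2,\infty}_{\mathrm{loc}}$ and $\min_{A\in\mathcal K}\langle A,\nabla^2h+S\rangle$ is a.e.\ constant, then $h$ is locally of class $C^{2,\gamma}$ for some $\gamma\in(0,1)$.
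\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
All regularity statements below are local.
Put $W=R^\tT\nabla\psi$ and $\omega=R^\tT\psi$.
Then
\[
 \nabla\omega=W+Y,\qquad Y_{ij}\coloneqq\sum_l(\partial_jR_{li})\psi_l.
\]
Since $W$ is symmetric, $\curl\omega=\ax Y$.
Choose $h$ with $\Delta h=\Div\omega$, and let $v=\omega-\nabla h$.
Then $\Div v=0$ and $\curl v=\ax Y$, so that $-\Delta v=\curl(\ax Y)$.
By the Schauder estimates, we have for $k\ge0$ and $\gamma\in(0,1)$ that
\begin{equation}\label{eq:boot}
 \psi\in C^{k,\gamma}\quad\Longrightarrow\quad v\in C^{k+1,\gamma}\ \text{ and }\ S\coloneqq\nabla v-Y\in C^{k,\gamma}.
\end{equation}
This applies with $k=0$.
Hence $\nabla h=\omega-v$ is Lipschitz and $W=\nabla^2h+S$, where $S$ is H\"older continuous and symmetric.

For $A,W\in K_\Lambda$, the inequality between the arithmetic and geometric means gives $\langle A^{-1},W\rangle\ge3$, with equality for $A=W$.
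Therefore
\[
 \min_{A\in K_\Lambda}\langle A^{-1},\nabla^2h+S\rangle=3\quad\text{a.e.}
\]
By Theorem~\ref{thm:EK}, we get $h\in C^{2,\gamma}$.
Since $\nabla\psi=RW$, it follows that $\psi\in C^{1,\gamma}$.

Finally, assume that $\psi\in C^{k,\gamma}$ for some $k\ge1$.
Then $S\in C^{k,\gamma}$ by \eqref{eq:boot}.
The function $h$ is a classical solution of $\det(\nabla^2h+S)=1$, and this equation is elliptic at $h$.
By \cite[Lem.~17.16]{GT01}, we obtain $h\in C^{k+2,\gamma}$ and hence $\psi\in C^{k+1,\gamma}$.
The claim follows by induction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{APBG01}
D.~C. Alexander, C.~Pierpaoli, P.~J. Basser, and J.~C. Gee.
Spatial transformations of diffusion tensor magnetic resonance images.
\emph{IEEE Trans. Med. Imaging}, 20:1131--1139, 2001.

\bibitem{Bal12}
G.~Bal.
Hybrid inverse problems and redundant systems of partial differential equations.
arXiv:1210.0265, 2012.

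\bibitem{BCR98}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\emph{Real Algebraic Geometry}.
Springer, 1998.

\bibitem{CC95}
L.~A. Caffarelli and X.~Cabr\'e.
\emph{Fully Nonlinear Elliptic Equations}.
American Mathematical Society, 1995.

\bibitem{CGIMV06}
P.~G. Ciarlet, L.~Gratie, O.~Iosifescu, C.~Mardare, and C.~Vall\'ee.
Rotation fields and the fundamental theorem of Riemannian geometry in $\R^3$.
\emph{C. R. Math. Acad. Sci. Paris}, 343:415--421, 2006.

\bibitem{FJM02}
G.~Friesecke, R.~D. James, and S.~M\"uller.
A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity.
\emph{Comm. Pure Appl. Math.}, 55:1461--1506, 2002.

\bibitem{GT01}
D.~Gilbarg and N.~S. Trudinger.
\emph{Elliptic Partial Differential Equations of Second Order}.
Springer, 2001.

\bibitem{Gi03}
E.~Giusti.
\emph{Direct Methods in the Calculus of Variations}.
World Scientific, 2003.

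\bibitem{GNHSLB21}
M.~Gr\"af, S.~Neumayer, R.~Hielscher, G.~Steidl, M.~Liesegang, and T.~Beck.
An image registration model in electron backscatter diffraction.
arXiv:2106.05645, 2021.

\bibitem{Gr86}
M.~Gromov.
\emph{Partial Differential Relations}.
Springer, 1986.

\bibitem{HZ16}
H.~Han and H.-S. Zhou.
A variational problem arising in registration of diffusion tensor images.
arXiv:1611.07316, 2016.

\bibitem{KS14}
P.~Kuchment and D.~Steinhauer.
Stabilizing inverse problems by internal data. II. Non-local internal data and generic linearized uniqueness.
arXiv:1407.0763, 2014.

\bibitem{LNO15}
J.~Lankeit, P.~Neff, and F.~Osterbrink.
Integrability conditions between the first and second Cosserat deformation tensor in geometrically nonlinear micropolar models and existence of minimizers.
arXiv:1504.08003, 2015.

\bibitem{Li83}
P.-L. Lions.
A remark on Bony maximum principle.
\emph{Proc. Amer. Math. Soc.}, 88:503--508, 1983.

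\bibitem{APS11}
Plane deformations generating a prescribed finite rotation field.
APS March Meeting, Abstract W14.6, 2011.
\url{https://archive.aps.org/mar/2011/w14/6}.

\bibitem{Sh73}
R.~T. Shield.
The rotation associated with large strains.
\emph{SIAM J. Appl. Math.}, 25:483--491, 1973.

\bibitem{Yeo09}
B.~T.~T. Yeo et al.
DT-REFinD: Diffusion tensor registration with exact finite-strain differential.
\emph{IEEE Trans. Med. Imaging}, 28:1914--1928, 2009.

\bibitem{ZZL26}
B.~Zhao, Z.~Zhou, and G.~Liao.
Maps with prescribed Jacobian determinant and curl: uniqueness, stability and counterexamples.
arXiv:2612.27286, 2026.

\end{thebibliography}
\end{document}
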